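\documentclass[twoside]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\roman{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\bk}{\mathbf k}
\newcommand{\G}{\mathcal G}

\title{Exponential stability under Desch--Schappacher perturbations with small stationary gains: an entropy criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

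\begin{abstract}
Let $A$ generate a contraction semigroup on a Hilbert space and let $B$ be a $p$-admissible Desch--Schappacher operator, $p<\infty$. We study $\dot x=Ax-\rho\nu(t)Bx$ for small $\rho>0$. The gain $\nu$ is an ergodic stationary process of arbitrary sign, with finite moments of all orders and H\"older continuous in mean. The pair $(A,B)$ satisfies a frequency condition, which replaces the observation estimate used for constant gains. We prove that $\nu$ stabilizes every such pair, in the sense that each solution decays exponentially with probability one, if and only if the conditional expectation of $\nu(0)$ on the Pinsker $\sigma$-algebra is a positive constant. The first-order decay rate obtained cannot be improved in general. If the conditional expectation is not constant, then some transport equation satisfying the observation estimate has a solution which almost surely grows exponentially for every $\rho>0$.
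\end{abstract}

\noindent{\bf Keywords}: Exponential stabilization, bilinear control, Desch--Schappacher operator, random switching, Pinsker $\sigma$-algebra.

\section{Introduction}

We study the evolution equation
\begin{equation}\label{S}
\begin{cases}
\dot x(t)=Ax(t)-\rho\,\nu(t)Bx(t), & t>0,\\
x(0)=x_0,
\end{cases}
\end{equation}
in a complex Hilbert space $X$. The operator $A$ generates a $C_0$-semigroup of contractions $S(t)$, the operator $B$ maps $X$ into the extrapolation space $X_{-1}$ and is $p$-admissible for some $p<\infty$, and $\nu$ is a real signal. For $\nu\equiv1$, El Alaoui and Ouzahra \cite{EO} deduce exponential stability for small $\rho>0$ from the observation estimate
\begin{equation}\label{obs}
\int_0^T\re\langle S(t)x,B^*S(t)x\rangle\,dt\ \ge\ \delta\|S(T)x\|^2,\qquad x\in X,
\end{equation}
or from a variant involving a decomposition of the range of $B$. Their decay rate is $\rho\delta/(2T)+O(\rho^2)$. They apply this to bilinear systems with switching controllers, but the resulting closed loop has a constant gain. An actuator which fails from time to time, or which is noisy enough to change sign, leads to a nonconstant $\nu$.

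Our purpose is to determine which stationary gains can take the place of the constant one. We first replace \eqref{obs} by the positivity of a number $\kappa=\kappa(A,B)$, computed on the approximate eigenvectors of $A$ with imaginary eigenvalues. The integrand of \eqref{obs} needs an additional assumption to be defined. Proposition \ref{P} shows that \eqref{obs} gives $\kappa\ge\delta/T$ when $S(t)X\subset D(A^*)$ for $t>0$, when $BS(t)X\subset X$ for $t>0$, and when $S$ is unitary, and that the range decomposition hypothesis of \cite{EO} does so as well.

Now let $\nu$ be an ergodic stationary process which has finite moments of all orders and is H\"older continuous in mean. Let $\Pi$ be the Pinsker $\sigma$-algebra, that is, the largest factor of zero entropy of the underlying flow. We prove the following alternative.
\begin{itemize}
\item If $\E[\nu(0)|\Pi]$ is a constant $m>0$, then for every pair with $\kappa>0$, every $\sigma\in(0,m\kappa)$ and all small $\rho>0$, each solution of \eqref{S} is almost surely $O(e^{-\sigma\rho t})$.
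\item Otherwise there is a pair satisfying \eqref{obs}, with $A$ skew-adjoint and $B$ bounded and self-adjoint, for which almost sure exponential decay fails for every $\rho>0$.
\end{itemize}
For $\nu\equiv1$ the first statement gives the conclusion of \cite{EO} under the condition $\kappa>0$, with any rate $\sigma\rho$, $\sigma<\kappa$. It also applies, provided the mean is positive, to Markov switching, to band-limited Gaussian noise with a spectral density, and to signals produced by geodesic flows in negative curvature. No sign condition is placed on $B$.

Constant gains have been treated in \cite{LLR} for bounded $B$, in \cite{Ouz} for Miyadera--Voigt operators, and in \cite{AEO} under $1$-admissibility in Banach spaces. Recently, Chorfi and Ouzahra \cite{CO} characterized stability for all constant gains when $B$ is a nonnegative self-adjoint Miyadera--Voigt operator, and obtained the rate $\rho\delta/T+O(\rho^2)$ in that case. For nonnegative intermittent damping, Hante, Sigalotti and Tucsnak \cite{HST} showed with a travelling wave that persistent excitation is not sufficient, and they recovered exponential stability from an observability inequality which involves the signal. Random gains have been studied in finite dimension \cite{BP,CM} and for a wave equation whose damping depends on time only \cite{CLSZ}. We are not aware of an earlier characterization of the stabilizing stationary gains, even for bounded $B$.

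The main difficulty is that the past of $\nu$ may determine its future, so that the martingale arguments of stochastic averaging, as in \cite{BP}, cannot be applied to the state. We dominate the state by a positive operator which depends only on a finitely valued approximation of $\nu$, and we estimate this operator in a Schatten norm. The use of the smoothness of Schatten norms for random products is taken from \cite{HNTW}. The passage from frequencies to time by a cutoff and Plancherel's theorem follows \cite{BZ,Mi}, and frequency conditions for indefinite damping appear already in \cite{LLR}. Our unstable solution is related to an example of Bowen, Hayes and Lin \cite[Section 2.4]{BHL} on multiplication operators over an odometer.

Section II contains the main results, namely Theorems \ref{T1} and \ref{T2} and Corollary \ref{C}. Section III gives examples of gains and applications to heat and transport equations.

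\section{Exponential stability}

We begin with the series expansion of the solution, two operator inequalities and the required facts on entropy. We then introduce $\kappa$ and prove the two halves of the criterion.

\subsection{Preliminary results}

Let $A_{-1}$ and $S_{-1}(t)$ be the extensions of $A$ and $S(t)$ to $X_{-1}$, and write $R(\lambda)=(\lambda-A_{-1})^{-1}$ for $\re\lambda>0$. We call $(A,B)$ an \emph{admissible pair} if $S$ is a contraction semigroup, $B\in\mathcal L(X,X_{-1})$, and for some $p<\infty$ the integral $\int_0^tS_{-1}(t-s)Bv(s)\,ds$ belongs to $X$ for all $v\in L^p(0,t;X)$ and one, hence every, $t>0$. We may increase $p$, so we assume $p\ge2$ and put $r=2p\ge4$.

The integral is then a continuous $X$-valued function of $t$, and for $t\le1$ its norm is at most $M\|v\|_{L^p(0,t;X)}$ for some constant $M$ (see \cite{We}). If $(0,t)$ is cut into intervals $I_i$ of length at most $1$, contractivity gives
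\begin{equation}\label{adm}
\Big\|\int_0^tS_{-1}(t-s)Bv(s)\,ds\Big\|\le M\sum_i\|v\|_{L^p(I_i;X)}\le M\sum_i\|v\|_{L^r(I_i;X)}.
\end{equation}
In the same way $\|R(\lambda)B\|\le M\sum_{i\ge0}\|e^{-\lambda\,\cdot}\|_{L^p(i,i+1)}$. Thus $R(\lambda)B\in\mathcal L(X)$ is bounded on the line $\re\lambda=1$ and tends to $0$ in norm as $\lambda\to+\infty$. The adjoint of $B$ with respect to the pivot space $X$ is $B^*=(R(\lambda)B)^*(\bar\lambda-A^*)$, with domain $D(A^*)$. For $W\in\mathcal L(X)$ we write $\re W=(W+W^*)/2$.

Fix $L>0$ and let $\|\cdot\|_r$ be the norm of $L^r(0,L)$. For scalar functions $u_i\in L^r(0,L)$ and $t\le L$, put $V_0(t)=S(t)$ and
\[
V_j(t;u_1,\dots,u_j)x=\int_0^tS_{-1}(t-s)B\,u_j(s)V_{j-1}(s;u_1,\dots,u_{j-1})x\,ds .
\]
We abbreviate $V(u)=V_1(L;u)$. We also put
\[
\Phi(z)=\sum_{j\ge0}z^j(j!)^{-1/r}=\sum_{j\ge0}2^{-j}\big((2z)^{rj}/j!\big)^{1/r}\le 2e^{(2z)^r},\qquad z\ge0.
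\]

\begin{lemma}\label{Dyson}
There is $a=a(L)$ such that
\begin{equation}\label{Vj}
\|V_j(t;u_1,\dots,u_j)\|\le a^j(j!)^{-1/r}\prod_{i=1}^j\|u_i\|_r,\qquad t\le L.
\end{equation}
For $u\in L^r_{loc}[0,\infty)$, the equation $\dot x=Ax-u(t)Bx$, $x(0)=x_0$, has a unique continuous mild solution $U_u(t)x_0$. Moreover $U_u(t+s)=U_{u(s+\cdot)}(t)U_u(s)$, and for $t\le L$
\[
U_u(t)=\sum_{j\ge0}(-1)^jV_j(t;u,\dots,u),\qquad \|U_u(t)\|\le\Phi(a\|u\|_r).
\]
\end{lemma}

\begin{proof}
By \eqref{adm} and induction,
\[
\|V_j(t;u_1,\dots,u_j)\|^p\le (M\lceil L\rceil)^{jp}\int_{0<s_1<\dots<s_j<t}\ \prod_i|u_i(s_i)|^p\,ds .
\]
By the Cauchy--Schwarz inequality the integral is at most $(L^j/j!)^{1/2}\prod_i\|u_i\|_r^p$. This is \eqref{Vj} with $a=M\lceil L\rceil L^{1/r}$. The series therefore converges uniformly on $[0,L]$, and its sum satisfies the variation of parameters formula. The difference $y$ of two solutions satisfies $\|y(t)\|^p\le C\int_0^t|u|^p\|y\|^p$, so it vanishes by Gronwall's lemma. The composition rule follows from uniqueness.
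\end{proof}

For the constant function $u=\rho$ we obtain the semigroup $T_\rho(t)$ generated by $A_\rho=(A_{-1}-\rho B)|_X$ (see \cite[Section III.3]{EN}). It satisfies $T_\rho(t)=S(t)-\rho V_1(t;1)+O(\rho^2)$ in operator norm, uniformly on $[0,L]$.

We write $|J|_q=(\tr (J^*J)^{q/2})^{1/q}$ for the Schatten norm. It dominates the operator norm and is nonincreasing in $q$.

\begin{lemma}\label{Sch}
Let $q\ge1$ be an integer and let $P\ge0$ satisfy $|P|_q<\infty$. Put $\widehat P=P^q/\tr P^q$, with $\widehat P=0$ if $P=0$.
\begin{enumerate}
\item[(i)] For each finite-dimensional subspace $\mathcal E\subset\mathcal L(X)$ there is an operator $\mathcal E[P]\ge0$ such that
\[
|\mathcal E[P]|_q\le(\dim\mathcal E)^{1/q}|P|_q,\qquad WPW^*\le\|W\|^2\,\mathcal E[P]\quad\text{for all }W\in\mathcal E .
\]
\item[(ii)] If $W\in\mathcal L(X)$ and $W^*W\le I+H$, where $H=H^*$ and $\|H\|\le1$, then
\[
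|WPW^*|_q\le\big(1+\tr(\widehat PH)+2^q\|H\|^2\big)|P|_q .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $s>0$ let $E_s$ be the spectral projection of $P$ for $(s,\infty)$, so that $P=\int_0^\infty E_s\,ds$. Let $E_s'$ be the orthogonal projection onto the span of $\{WE_sx: W\in\mathcal E,\ x\in X\}$. Then $\rank E'_s\le\dim\mathcal E\cdot\rank E_s$ and $WE_sW^*\le\|W\|^2E_s'$ for $W\in\mathcal E$. Hence $\mathcal E[P]=\int_0^\infty E'_s\,ds$ satisfies the second inequality. Since $E'_sE'_t=E'_{\max(s,t)}$, we have $\mathcal E[P]^q=\int_0^\infty qs^{q-1}E'_s\,ds$, and the same formula holds for $P$ and $E_s$. Taking traces gives the first inequality.

(ii) Put $P'=P^{1/2}HP^{1/2}$. Then $|WPW^*|_q=|P^{1/2}W^*WP^{1/2}|_q\le|P+P'|_q$. By H\"older's inequality for Schatten norms, $|P'|_q\le\|H\|\,|P|_q$, and each term of the expansion of $\tr(P+P')^q$ with at least two factors $P'$ has modulus at most $\|H\|^2\tr P^q$. Therefore
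\[
\tr(P+P')^q\le\big(1+q\tr(\widehat PH)+2^q\|H\|^2\big)\tr P^q .
\]
It remains to use $(1+y)^{1/q}\le1+y/q$ for $y\ge-1$.
\end{proof}

Let $(\theta_t)_{t\in\mathbb R}$ be a measurable, measure preserving, ergodic flow on a standard probability space $(\Omega,\mathcal F,\PP)$. A \emph{stationary gain} is a process $\nu(t)=f\circ\theta_t$, where $f$ is real and has finite moments of all orders. Almost every path is in $L^r_{loc}$, so Lemma \ref{Dyson} applies to \eqref{S}. We call the gain \emph{regular} if for some $C,\alpha>0$
\begin{equation}\label{reg}
\E|\nu(t)-\nu(0)|\le Ct^\alpha,\qquad 0<t\le1 .
\end{equation}
Jumps are allowed. For instance, \eqref{reg} holds for a bounded piecewise constant gain with a finite mean number of switches per unit time.

The \emph{Pinsker $\sigma$-algebra} of $\tau=\theta_h$, $h>0$, consists of the events $G$ for which the process $(\mathbf 1_G\circ\tau^n)_n$ has entropy zero. It is invariant under the flow, which commutes with $\tau$. By Abramov's formula \cite{Ab}, applied to this factor, it does not depend on $h$. We denote it by $\Pi$. The following facts are classical \cite{CFS,RS}.
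\begin{enumerate}
\item[(E1)] The map $\theta_h$ is ergodic for all but countably many $h$.
\item[(E2)] If $\xi$ takes finitely many values and $\G_i$ is generated by $(\xi\circ\tau^j)_{j<i}$, then $\bigcap_{i\in\mathbb Z}\G_i\subset\Pi$ up to null sets.
\item[(E3)] (Shannon--McMillan--Breiman.) Let $\tau$ be ergodic and let $g$ be the indicator of an event in $\Pi$. For a word $w=(w_0,\dots,w_N)$ put $\pi(w)=\PP(g\circ\tau^i=w_i,\ 0\le i\le N)$. Then $\log\pi(g,g\circ\tau,\dots,g\circ\tau^N)=o(N)$ almost surely.
\end{enumerate}

\subsection{A frequency form of the observation estimate}

A \emph{quasimode} is a sequence of unit vectors $x_n\in D(A)$ and real numbers $\omega_n$ such that $(A-\ii\omega_n)x_n\to0$. For an admissible pair we define
\begin{equation}\label{kappa}
\kappa=\inf\ \liminf_{n\to\infty}\ \re\langle R(1+\ii\omega_n)Bx_n,x_n\rangle ,
\end{equation}
where the infimum is over all quasimodes and $\inf\emptyset=+\infty$. For every $c<\kappa$ there is $C_1\ge0$ such that
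\begin{equation}\label{Hautus}
\re\langle R(1+\ii\omega)By,y\rangle+C_1\|(A-\ii\omega)y\|^2\ge c\|y\|^2,\qquad y\in D(A),\ \omega\in\mathbb R .
\end{equation}
Indeed, unit vectors violating \eqref{Hautus} for $C_1=1,2,\dots$ would form a quasimode with lower limit at most $c$ in \eqref{kappa}. Conversely, \eqref{Hautus} implies $\kappa\ge c$.

\begin{lemma}\label{first}
Let $0<c<\kappa$. There is $C_0>0$ such that, for every $L\ge2$ and a suitable $C_L>0$,
\begin{equation}\label{firsteq}
\re\big(S(L)^*V(1)\big)\ge(cL-C_0)I-C_L\big(I-S(L)^*S(L)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $x\in D(A)$ be a unit vector and put $d=1-\|S(L)x\|^2$. Let $\chi(t)=\min(1,t,L-t)$ and $z(t)=\chi(t)S(t)x$ on $[0,L]$, and let
\[
w(t)=\int_0^te^{-(t-s)}S_{-1}(t-s)Bz(s)\,ds,\qquad t\ge0,
\]
all three functions being extended by zero. By \eqref{adm}, $\|w(t)\|\le2M$, and $w$ decays exponentially. Its Fourier transform is $R(1+\ii\omega)B\hat z(\omega)$, while $(\ii\omega-A)\hat z(\omega)$ is the Fourier transform of $\chi'S(\cdot)x$. We apply \eqref{Hautus} to $\hat z(\omega)$ and integrate. Plancherel's theorem gives
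\[
\re\int_0^L\chi(t)\langle w(t),S(t)x\rangle\,dt\ge c(L-2)(1-d)-2C_1 .
\]
The operator $Q=I-S(L-t)^*S(L-t)$ satisfies $0\le Q\le I$, so $\|QS(t)x\|^2\le\langle QS(t)x,S(t)x\rangle\le d$. Hence
\[
|\langle w(t),S(t)x\rangle-\langle S(L-t)w(t),S(L)x\rangle|\le2M\sqrt d .
\]
By Fubini's theorem in $X_{-1}$,
\[
\int_0^L\chi(t)S(L-t)w(t)\,dt=V(\varphi)x,\qquad \varphi(s)=\chi(s)\int_s^Le^{-(t-s)}\chi(t)\,dt .
\]
Since $0\le1-\varphi(s)\le\mathbf 1_{[0,1]}(s)+e^{s+1-L}$, estimate \eqref{adm} gives $\|V(1-\varphi)\|\le7M$. Altogether
\[
\re\langle V(1)x,S(L)x\rangle\ge c(L-2)(1-d)-2C_1-7M-2ML\sqrt d .
\]
As $2ML\sqrt d\le1+M^2L^2d$, we obtain \eqref{firsteq} by density, with $C_0=2c+2C_1+7M+1$ and $C_L=cL+M^2L^2$.
\end{proof}

We now compare $\kappa>0$ with the hypotheses of \cite{EO}. Conditions (a)--(c) below are forms of \eqref{obs}. Form (b) includes all bounded $B$ and is the one verified in the first example of \cite{EO}. Condition (d) holds under the assumptions of the range decomposition theorem of \cite{EO}, with $B_0={}_XB$.

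\begin{proposition}\label{P}
Let $(A,B)$ be an admissible pair and let $T,\delta>0$. Each of the following conditions implies $\kappa\ge\delta/T$.
\begin{enumerate}
\item[(a)] $S(t)X\subset D(A^*)$ for $t>0$, and \eqref{obs} holds.
\item[(b)] $BS(t)X\subset X$ for $t>0$, and \eqref{obs} holds with the integrand $\re\langle BS(t)x,S(t)x\rangle$.
\item[(c)] $S$ is a unitary group, and \eqref{obs} holds for $x\in D(A)$.
\item[(d)] Some $B_0\in\mathcal L(X)$ satisfies \eqref{obs} in place of $B$, and $\re\langle A_\rho x,x\rangle\le-\rho\re\langle B_0x,x\rangle$ on $D(A_\rho)$ for all small $\rho>0$.
\item[(e)] $\|T_\rho(T)\|\le1-\delta\rho+o(\rho)$ as $\rho\downarrow0$.
\end{enumerate}
Conversely, if $\kappa>0$, then $\kappa$ is the supremum of the ratios $\delta/T$ for which (e) holds.
\end{proposition}

\begin{proof}
Let $(x_n,\omega_n)$ be a quasimode. Put $R_n=R(1+\ii\omega_n)$ and $y_n=R_nBx_n$, which is a bounded sequence. We have $e^{-\ii\omega_nt}S(t)x_n-x_n\to0$ locally uniformly in $t$. Since $S(t)$ is a contraction, it follows that
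\begin{equation}\label{dual}
e^{\ii\omega_nt}S(t)^*x_n-x_n\to0\ \text{ locally uniformly},\qquad R_n^*x_n-x_n\to0 .
\end{equation}

Assume (a) or (b), and let $G=B^*$ or $G=B$, respectively. By the closed graph theorem $GS(1)$ is bounded, and in case (a) so is $A^*S(1)$. Put $z_n=e^{-\ii\omega_n}S(1)x_n=x_n+o(1)$. Then $Gz_n$ is bounded and $GS(t)z_n=e^{\ii\omega_nt}Gz_n+o(1)$ uniformly on $[0,T]$. The observation estimate at $z_n$ therefore gives $\liminf\re\langle Gz_n,z_n\rangle\ge\delta/T$. Moreover $v_n=z_n-R_n^*z_n\to0$. In case (b) it suffices to note that $\langle y_n,x_n\rangle=\langle Bz_n,z_n-v_n\rangle+o(1)$. In case (a), we have $\langle y_n,x_n\rangle=\langle z_n,B^*z_n-B^*v_n\rangle+o(1)$, the sequence $A^*v_n=(I-R_n^*)A^*z_n$ is bounded, and
\[
\|B^*v_n\|\le\|R(\lambda)B\|\big(\lambda\|v_n\|+\|A^*v_n\|\big),\qquad\lambda>0.
\]
Letting $n\to\infty$ and then $\lambda\to\infty$ shows that $B^*v_n\to0$. In both cases $\kappa\ge\delta/T$.

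Now take $L=T$. Under (c), the left side of \eqref{obs} equals $\re\langle V(1)x,S(T)x\rangle$, so $\|T_\rho(T)\|^2\le1-2\delta\rho+O(\rho^2)$. Under (d), differentiating $\|T_\rho(t)x\|^2$ for $x\in D(A_\rho)$ and using $T_\rho(t)=S(t)+O(\rho)$ gives
\[
\|T_\rho(T)x\|^2\le\|x\|^2-2\rho\delta\|T_\rho(T)x\|^2+C\rho^2\|x\|^2 .
\]
Thus each of (c) and (d) implies (e).

Assume (e). By \eqref{adm} and $Bx_n=(1+\ii\omega_n-A_{-1})y_n$,
\begin{align*}
e^{-\ii\omega_nT}V(1)x_n&=\int_0^Te^{-\ii\omega_ns}S_{-1}(s)Bx_n\,ds+o(1)\\
&=\int_0^Te^{-\ii\omega_ns}S(s)y_n\,ds+y_n-e^{-\ii\omega_nT}S(T)y_n+o(1).
\end{align*}
By \eqref{dual}, the inner product of this vector with $x_n$ is $T\langle y_n,x_n\rangle+o(1)$. Hence
\[
\|T_\rho(T)\|\ge1-\rho T\liminf\re\langle y_n,x_n\rangle-C\rho^2,
\]
and $\rho\downarrow0$ gives $\kappa\ge\delta/T$.

Finally, let $0<c<\kappa$. If $2\rho C_L\le1$, then \eqref{firsteq} gives $\|T_\rho(L)\|^2\le1-2\rho(cL-C_0)+O(\rho^2)$. So (e) holds with $T=L$ and $\delta=cL-C_0$ for all large $L$.
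\end{proof}

\begin{remark}
The conclusion $\kappa\ge\delta/T$ persists if $B^*$ in \eqref{obs} is read as the Hilbert adjoint from $X_{-1}$ to $X$, with $\|\cdot\|_{-1}=\|R(1)\cdot\|$. In that case \eqref{obs} gives $\liminf\re\langle R(1)Bx_n,R(1)x_n\rangle\ge\delta/T$. As $R(1)x_n=(1-\ii\omega_n)^{-1}x_n+o(1)$, the $\omega_n$ are bounded. By \eqref{dual} and the identity $R(1)Bx_n=(I+\ii\omega_nR(1))y_n$, the last inner product equals $(1+\omega_n^2)^{-1}\langle y_n,x_n\rangle+o(1)$.

On the other hand, $\kappa>0$ does not imply \eqref{obs}. For $A=\mathrm{diag}(0,-1)$ and $B=\mathrm{diag}(1,-1)$ we have $\kappa=1$, and \eqref{obs} fails for every $T$.
\end{remark}

\subsection{A majorization method for stationary gains}

\begin{theorem}\label{T1}
Let $(A,B)$ be an admissible pair and let $\nu$ be a regular stationary gain. Assume that
\begin{enumerate}
\item[(i)] $\kappa>0$,
\item[(ii)] $\E[\nu(0)|\Pi]=m$ almost surely, for a constant $m>0$.
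\end{enumerate}
Let $0<\sigma<m\kappa$ and $1\le q_0<\infty$. Then there is $\rho_1>0$ such that the following holds for each $\rho\in(0,\rho_1)$. For every $J\in\mathcal L(X)$ with $|J|_{q_0}<\infty$ there is a finite random variable $K_J$ such that, almost surely,
\begin{equation}\label{decay}
\|U_{\rho\nu}(t)J\|\le K_J\,e^{-\sigma\rho t}\,|J|_{q_0}\qquad\text{for all }t\ge0,
\end{equation}
and $\sup_J\PP(K_J>s)\to0$ as $s\to\infty$. In particular, for every $x_0\in X$ the solution of \eqref{S} satisfies almost surely
\[
\|x(t)\|\le K_{x_0}e^{-\sigma\rho t}\|x_0\|\qquad\text{for all }t\ge0,
\]
where $\sup_{x_0}\PP(K_{x_0}>s)\to0$ as $s\to\infty$.
\end{theorem}

\begin{proof}
The last assertion is the case where $J$ has rank one. To prove \eqref{decay}, choose $c<\kappa$ with $mc>\sigma$, and let $C_0$ be given by Lemma \ref{first}. By (E1) there is $h\in(0,1]$ such that all positive powers of $\tau=\theta_h$ are ergodic. Fix $\varepsilon>0$ with
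\begin{equation}\label{eps}
(M^2+M+2)\,\varepsilon<(mc-\sigma)h .
\end{equation}
Below, $C$ denotes deterministic constants which do not depend on $\rho$, $J$ or $n$.

\medskip\noindent\emph{Step 1. Decomposition of the gain.}
Let $\mathcal Y=L^r(\Omega;L^r(0,h;\mathbb R))$, and let $Q_n$ be the operator of averaging over $2^n$ equal subintervals of $(0,h)$. Jensen's inequality, the Cauchy--Schwarz inequality and \eqref{reg} give
\[
\|\nu-Q_n\nu\|_{\mathcal Y}^r\le\sup_{0<t\le2^{-n}}\big(\E|\nu(t)-\nu(0)|\big)^{1/2}\big(\E|\nu(t)-\nu(0)|^{2r-1}\big)^{1/2}\le C2^{-n\alpha/2}.
\]
Hence we can fix $n_0$ such that $\|\nu-Q_{n_0(k+1)}\nu\|_{\mathcal Y}<\varepsilon4^{-k}/8$ for all $k\ge0$. Put $\mu_k=Q_{n_0(k+1)}\nu$ for $k\ge1$. Let $\mu_0$ be a random element of the range of $Q_{n_0}$ which takes finitely many values and satisfies $\|\nu-\mu_0\|_{\mathcal Y}<\varepsilon/8$.

Put $\nu_0=\mu_0$ and $\nu_k=\mu_k-\mu_{k-1}$ for $k\ge1$, and extend these functions by $\nu_k(ih+s)=\nu_k(s)\circ\tau^i$. Then
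\begin{equation}\label{nuk}
\nu=\sum_{k\ge0}\nu_k,\qquad \|\nu_k\|_{\mathcal Y}\le\varepsilon4^{-k}\quad(k\ge1),
\end{equation}
and the series converges absolutely in $L^r_{loc}$ almost surely.

Let $\xi_i=\mu_0\circ\tau^i$, let $\G_i$ be generated by $(\xi_j)_{j<i}$, and put $\G_{-\infty}=\bigcap_i\G_i$. By (ii) and the invariance of $\Pi$, we have $\E[\nu(s)|\Pi]=m$ for all $s$. Hence, by (E2),
\[
\|\E[\xi_0|\G_{-\infty}]-m\|_{\mathcal Y}=\|\E[\mu_0-\nu|\G_{-\infty}]\|_{\mathcal Y}<\varepsilon/8 .
\]
Since $\E[\xi_i|\G_0]=\E[\xi_0|\G_{-i}]\circ\tau^i$, the reverse martingale theorem gives $\|\E[\xi_i|\G_0]-m\|_{\mathcal Y}<\varepsilon/8$ for all large $i$. We can therefore fix an integer $\ell$ so large that the quantities
\[
L=\ell h,\qquad\eta=\varepsilon\ell,\qquad\Gamma=M\sum_{i=0}^{\ell-1}\|\E[\xi_i|\G_0]-m\|_{L^r(0,h)}
\]
satisfy
\begin{equation}\label{ell}
L\ge2,\qquad 2mC_0\le\eta,\qquad\E\Gamma\le M\eta .
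\end{equation}
Write $\vartheta=\theta_L$. The restriction of $\nu_k$ to $(0,L)$ lies in a deterministic space of step functions of dimension at most $d^{k+1}$, where $d=\ell2^{n_0}$. Finally, fix an integer $q\ge q_0$ such that
\begin{equation}\label{q}
\sum_{k\ge0}2^{-k-3}d^{(k+1)/q}\le\tfrac12 .
\end{equation}
This is possible because the sum tends to $1/4$ as $q\to\infty$. Only $\rho\in(0,1/2)$ remains to be chosen.

\medskip\noindent\emph{Step 2. Expansion over one block.}
For a word $\bk=(k_1,\dots,k_j)$ of nonnegative integers, $j\ge1$, put
\[
W_\bk=(-\rho)^jV_j(L;\nu_{k_1},\dots,\nu_{k_j}),\qquad\gamma_\bk=\eta\rho\prod_{i=1}^j2^{-k_i-3}.
\]
All sums over $\bk$ below omit the one-letter word $(0)$. By Lemma \ref{Dyson} and \eqref{nuk},
\[
U:=U_{\rho\nu}(L)=U'+\sum_\bk W_\bk,\qquad U'=S(L)-\rho V(\nu_0),
\]
with absolute convergence almost surely. Since $V_j$ is multilinear, $W_\bk$ lies in a deterministic subspace $\mathcal E_\bk\subset\mathcal L(X)$ of dimension at most $\prod_id^{k_i+1}$. By \eqref{q},
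\begin{equation}\label{dim}
\sum_\bk\gamma_\bk(\dim\mathcal E_\bk)^{1/q}\le\eta\rho\sum_{j\ge1}2^{-j}=\eta\rho .
\end{equation}
We claim that $\Theta=\sum_\bk\|W_\bk\|^2/\gamma_\bk$ satisfies
\begin{equation}\label{Theta}
\E\log(1+\Theta)\le2M^2\eta\rho+C\rho^2 .
\end{equation}
Write $\Theta=\Theta_1+\Theta_2$, where $\Theta_1$ collects the one-letter words. By \eqref{adm} and \eqref{nuk}, the norm of $\|V(\nu_k)\|$ in $L^2(\Omega)$ is at most $M\eta4^{-k}$ for $k\ge1$. Thus
\[
\E\Theta_1\le\frac\rho\eta\sum_{k\ge1}2^{k+3}M^2\eta^216^{-k}\le2M^2\eta\rho .
\]
The variable $Z=a\sum_{k\ge0}2^{(k+3)/2}\|\nu_k\|_r$ belongs to $L^r(\Omega)$ by \eqref{nuk}, and \eqref{Vj} gives
\[
\eta\rho\,\Theta_2\le\sum_{j\ge2}(\rho Z)^{2j}(j!)^{-2/r}.
\]
If $\rho Z\le1$, this yields $\Theta_2\le C\rho^3Z^4$. If $\rho Z>1$, it yields $\Theta_2\le\Phi(\rho Z)^2/(\eta\rho)$, so that $\log(1+\Theta_2)\le C|\log\rho|(\rho Z)^r$. As $r\ge4$, we get $\E\log(1+\Theta_2)\le C\rho^3$. Now \eqref{Theta} follows from $\log(1+\Theta)\le\Theta_1+\log(1+\Theta_2)$.

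\medskip\noindent\emph{Step 3. A majorant which depends only on $\nu_0$.}
We may assume $|J|_{q_0}=1$. Put $U_n=U\circ\vartheta^n$ and $U'_n=U'\circ\vartheta^n$. With the notation of Lemma \ref{Sch}, define
\[
P_0=JJ^*,\qquad P_{n+1}=U_n'P_nU_n'^{\,*}+\sum_\bk\gamma_\bk\,\mathcal E_\bk[P_n].
\]
Then $|P_0|_q\le1$. By Lemma \ref{Sch}(i) and \eqref{dim}, the series converges in the norm $|\cdot|_q$ and
\begin{equation}\label{Pn}
|P_{n+1}|_q\le|U_n'P_nU_n'^{\,*}|_q+\eta\rho|P_n|_q .
\end{equation}
The spaces $\mathcal E_\bk$ and the weights $\gamma_\bk$ are deterministic, so $P_n$ is a function of $\xi_0,\dots,\xi_{n\ell-1}$. In particular it takes finitely many values and is $\G_{n\ell}$-measurable.

For $y\in X$, Lemma \ref{Sch}(i) and the Cauchy--Schwarz inequality give
\begin{align*}
\|P_n^{1/2}U_n^*y\|&\le\|P_n^{1/2}U_n'^{\,*}y\|+\sum_\bk\|W_\bk\circ\vartheta^n\|\,\langle\mathcal E_\bk[P_n]y,y\rangle^{1/2}\\
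&\le(1+\Theta\circ\vartheta^n)^{1/2}\langle P_{n+1}y,y\rangle^{1/2}.
\end{align*}
This means that $U_nP_nU_n^*\le(1+\Theta\circ\vartheta^n)P_{n+1}$. Since $U_{\rho\nu}(nL)=U_{n-1}\cdots U_0$, iteration gives
\begin{equation}\label{maj}
\|U_{\rho\nu}(nL)J\|^2\le|P_n|_q\prod_{i=0}^{n-1}(1+\Theta\circ\vartheta^i).
\end{equation}

\medskip\noindent\emph{Step 4. Decay of the majorant.}
The operator $G=\re\big(S(L)^*V(\nu_0-m)\big)$ takes finitely many values, so $\|G\|\le g$ for a constant $g>0$. We have
\[
U'^{\,*}U'=S(L)^*S(L)-2\rho m\re\big(S(L)^*V(1)\big)-2\rho G+\rho^2V(\nu_0)^*V(\nu_0).
\]
If $2\rho mC_L\le1$, then \eqref{firsteq} and \eqref{ell} give $U'^{\,*}U'\le I+H$ with
\[
H=(-2\rho mcL+\rho\eta+C\rho^2)I-2\rho G .
\]
For small $\rho$ we have $\|H\|\le C\rho\le1$. Put $Y_n=\tr\big(\widehat P_n\,(G\circ\vartheta^n)\big)\in[-g,g]$. Lemma \ref{Sch}(ii) and \eqref{Pn} yield
\begin{equation}\label{step}
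|P_{n+1}|_q\le|P_n|_q\exp\big(-2\rho mcL+2\rho\eta-2\rho Y_n+C\rho^2\big).
\end{equation}
This also holds if $P_n=0$, because then $P_{n+1}=0$.

By the linearity of $V$ and \eqref{adm}, $\|\E[G|\G_0]\|\le\Gamma$. The operator $\widehat P_n$ is positive, $\G_{n\ell}$-measurable and of trace at most $1$. Therefore
\[
|\E[Y_n|\G_{n\ell}]|\le\Gamma\circ\vartheta^n .
\]
The sums $N_n=\sum_{i=0}^{n-1}(\E[Y_i|\G_{i\ell}]-Y_i)$ form a martingale for $(\G_{n\ell})_n$. By Hoeffding's lemma, $\exp(\lambda(N_n-n\eta))$ is a supermartingale for $\lambda=2\eta/g^2$. By the maximal inequality, $N^*=\sup_{n\ge0}(N_n-n\eta)$ satisfies
\begin{equation}\label{tail}
\PP(N^*>s)\le e^{-\lambda s},\qquad s\ge0,
\end{equation}
where $\lambda$ does not depend on $J$. Combining \eqref{maj}, \eqref{step} and $-\sum_{i<n}Y_i\le\sum_{i<n}\Gamma\circ\vartheta^i+n\eta+N^*$, we find
\begin{equation}\label{sum}
\log\|U_{\rho\nu}(nL)J\|\le\rho N^*+\sum_{i=0}^{n-1}F\circ\vartheta^i,
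\end{equation}
where
\[
F=\tfrac12\log(1+\Theta)+\rho(\Gamma+2\eta-mcL)+C\rho^2 .
\]

\medskip\noindent\emph{Step 5. End of the proof.}
The variable $F$ is integrable and does not depend on $J$. By \eqref{ell} and \eqref{Theta},
\[
\E F\le\rho\big((M^2+M+2)\eta-mcL\big)+C\rho^2 .
\]
By \eqref{eps} we can choose $\rho_1$ so that, for $\rho<\rho_1$, the smallness conditions above hold and $\E F<-\sigma\rho L$.

The variable $F_1=\log\Phi(a\rho\|\nu\|_r)$ is integrable, so $F_1\circ\vartheta^n=o(n)$ almost surely. Since $\vartheta$ is ergodic, Birkhoff's theorem shows that
\[
K_0=\sup_{n\ge0}\exp\Big(\sum_{i=0}^{n-1}F\circ\vartheta^i+F_1\circ\vartheta^n+\sigma\rho(n+1)L\Big)
\]
is almost surely finite. For $nL\le t\le(n+1)L$, Lemma \ref{Dyson} gives $\|U_{\rho\nu}(t)J\|\le e^{F_1\circ\vartheta^n}\|U_{\rho\nu}(nL)J\|$. Hence \eqref{sum} implies \eqref{decay} with $K_J=K_0e^{\rho N^*}$. The uniformity in $J$ follows from \eqref{tail}, because $K_0$ does not depend on $J$.
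\end{proof}

\begin{remark}
If $\Omega$ is a single point and $\nu\equiv1$, the constants $K_{x_0}$ are bounded, and we obtain $\|T_\rho(t)\|\le Ke^{-\sigma\rho t}$. Under any of the conditions of Proposition \ref{P}, every $\sigma<\delta/T$ is allowed, to be compared with $\delta/(2T)$ in \cite{EO}. The bound $m\kappa$ cannot be raised in general: for $X=\mathbb C$, $A=0$ and $B=\kappa$, Birkhoff's theorem gives $t^{-1}\log|x(t)|\to-m\kappa\rho$ when $x_0\ne0$.
\end{remark}

\subsection{Necessity of the entropy condition}

For a real function $b\in L^\infty(\mathbb R)$, consider the pair
\begin{equation}\label{line}
X=L^2(\mathbb R),\qquad A=-\frac{d}{d\zeta},\qquad Bx=bx .
\end{equation}

\begin{theorem}\label{T2}
Let $\nu$ be a stationary gain, regular or not.
\begin{enumerate}
\item[(i)] If $\E[\nu(0)|\Pi]$ is not almost surely constant, then there are a pair \eqref{line} satisfying \eqref{obs} and a deterministic $x_0\in X$ such that, almost surely,
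\[
\liminf_{t\to\infty}\frac1t\log\|U_{\rho\nu}(t)x_0\|\ge\rho\qquad\text{for all }\rho>0 .
\]
\item[(ii)] If $\nu(0)$ is not almost surely constant, then there is a pair \eqref{line} satisfying \eqref{obs} for which the same lower bound holds for the operator norm $\|U_{\rho\nu}(t)\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) As $h\downarrow0$, $h^{-1}\int_0^h\nu\to\nu(0)$ in $L^2(\Omega)$. By (E1) we can thus choose $h>0$ such that $\tau=\theta_h$ is ergodic and $\bar Y=\E[Y|\Pi]$ is not constant, where $Y=\int_0^h\nu$. The variable $\bar Y\circ\tau^{-1}-\bar Y$ has mean zero, and by ergodicity it is not almost surely zero. Let $g$ be the indicator of the event where it is negative. Then $g$ and $g\circ\tau$ are $\Pi$-measurable, so
\[
\E[Y(g\circ\tau-g)]=\E[(\bar Y\circ\tau^{-1}-\bar Y)g]<0 .
\]
Choose $\Lambda>0$ so large that $\beta=1+\Lambda(g\circ\tau-g)$ satisfies $\E[Y\beta]\le-2h$. Then choose $\varepsilon\in(0,h)$ so small that
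\[
F=Y\beta+2(1+\Lambda)\int_{h-\varepsilon}^h|\nu(s)|\,ds\qquad\text{satisfies}\qquad\E F\le-h .
\]

Let $(e_j)_{j\ge0}$ be a concatenation of all finite binary words, and let $e_j=0$ for $j<0$. Denote by $j(w)$ the position at which the word $w$ is placed. Define
\[
b(\zeta)=1+\Lambda(e_{j+1}-e_j),\qquad jh\le\zeta<(j+1)h .
\]
The function $b-1$ has a primitive with values in $[0,\Lambda h]$. Hence
\[
\int_0^T\langle BS(t)x,S(t)x\rangle\,dt=\int_{\mathbb R}|x(\zeta)|^2\int_\zeta^{\zeta+T}b(s)\,ds\,d\zeta\ge(T-\Lambda h)\|x\|^2,
\]
and \eqref{obs} holds with $T=\Lambda h+1$ and $\delta=1$.

The intervals $I_w=[j(w)h,j(w)h+\varepsilon]$ are disjoint. With $\pi$ as in (E3), define $x_0\ge0$ by
\[
x_0^2=\frac{\pi(w)}{N(N+1)\varepsilon}\quad\text{on }I_w,\qquad w=(w_0,\dots,w_N),\ N\ge1,
\]
and $x_0=0$ elsewhere. Then $\|x_0\|=1$. Integration along characteristics gives
\begin{equation}\label{char}
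\|U_{\rho\nu}(t)x_0\|^2=\int_{\mathbb R}|x_0(\zeta)|^2\exp\Big(-2\rho\int_0^t\nu(s)b(\zeta+s)\,ds\Big)d\zeta .
\end{equation}
Let $Nh\le t<(N+1)h$ with $N\ge1$, let $w^N=(g,g\circ\tau,\dots,g\circ\tau^N)$, and let $\zeta\in I_{w^N}$. For $0\le i<N$ and $ih\le s<(i+1)h-\varepsilon$ we have $b(\zeta+s)=\beta\circ\tau^i$. Since $|b|,|\beta|\le1+\Lambda$, Birkhoff's theorem gives, almost surely and uniformly in $\zeta\in I_{w^N}$,
\begin{equation}\label{phase}
\int_0^t\nu(s)b(\zeta+s)\,ds\le\sum_{i=0}^{N-1}F\circ\tau^i+(1+\Lambda)\int_{Nh}^{(N+1)h}|\nu|\le-t+o(t).
\end{equation}
Restricting the integral \eqref{char} to $I_{w^N}$, we obtain
\[
\|U_{\rho\nu}(t)x_0\|^2\ge\frac{\pi(w^N)}{N(N+1)}\,e^{2\rho(t-o(t))}.
\]
By (E3) the first factor is $e^{-o(t)}$. The exceptional null sets do not depend on $\rho$, so (i) follows.

(ii) Repeat the construction with $\mathcal F$ in place of $\Pi$, so that $\bar Y=Y$. The proof of \eqref{phase} did not use (E3). Formula \eqref{char}, applied to the normalized indicator of $I_{w^N}$, gives $\|U_{\rho\nu}(t)\|\ge e^{\rho(t-o(t))}$.
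\end{proof}

Part (ii) explains the form of Theorem \ref{T1}: no nonconstant gain gives decay in operator norm for all pairs with $\kappa>0$. The two theorems combine as follows.

\begin{corollary}\label{C}
For a regular stationary gain $\nu$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\E[\nu(0)|\Pi]$ is almost surely a positive constant.
\item[(ii)] For every admissible pair with $\kappa>0$ there is $\rho_1>0$ such that, for all $\rho\in(0,\rho_1)$ and all $x_0$, the solution of \eqref{S} almost surely decays exponentially.
\item[(iii)] For every skew-adjoint $A$ and bounded self-adjoint $B$ satisfying \eqref{obs} there is at least one $\rho>0$ such that, for all $x_0$, the solution of \eqref{S} almost surely decays exponentially.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{T1} shows that (i) implies (ii), and Proposition \ref{P}(b) shows that (ii) implies (iii). Assume (iii). By Theorem \ref{T2}(i), $\E[\nu(0)|\Pi]$ is a constant $m$. For $X=\mathbb C$, $A=0$, $B=1$ and $x_0=1$ we have $t^{-1}\log|x(t)|\to-\rho m$, so $m>0$.
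\end{proof}

\section{Examples}

\begin{example}[Gains]
The Pinsker $\sigma$-algebra of a Kolmogorov flow is trivial \cite{RS}. For such a flow, hypothesis (ii) of Theorem \ref{T1} reduces to $\E\nu(0)>0$. The theorem therefore applies to each of the following regular gains whenever its mean is positive.
\begin{itemize}
\item A function of a stationary irreducible continuous-time Markov chain with finitely many states. The gain may be zero or negative most of the time.
\item A stationary Gaussian process whose centred part has a spectral density $\phi$ with $\int|\omega|^\alpha\phi(\omega)\,d\omega<\infty$ for some $\alpha>0$. The centred part is a two-sided moving average of white noise, whose shift is a Kolmogorov flow. If $\phi$ has compact support, the paths are analytic, so the past of the gain determines its future.
\item A H\"older function evaluated along the geodesic flow of a closed connected manifold of negative curvature, with the Liouville measure \cite{An}. Here the signal is generated by an ordinary differential equation, and \eqref{decay} holds for almost every initial point of that equation.
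\end{itemize}
The Kolmogorov property is not necessary. Let $\nu$ take independent, identically distributed values from a finite set on the cells of a grid of mesh $1$, with an independent uniform phase. Then $\Pi$ is generated by the phase and $\E[\nu(0)|\Pi]=\E\nu(0)$, so a positive mean is again sufficient. In contrast, Theorem \ref{T2}(i) applies to every nonconstant gain over a flow of zero entropy, such as a quasi-periodic flow, even if the gain is bounded below by a positive constant.
\end{example}

In the next two examples, $\nu$ is a regular gain with $\E[\nu(0)|\Pi]=m>0$ and $X=L^2(0,1)$. The functions $b\in L^\infty(0,1)$ and $\phi\in L^2(0,1)$ are real and of arbitrary sign, and $\psi(x)=\int_0^1\phi x$.

\begin{example}[Heat equation with boundary feedback]
Consider
\[
\begin{cases}
x_t=x_{\zeta\zeta}-\rho\nu(t)b(\zeta)x & \text{in }(0,1)\times(0,\infty),\\
x_\zeta(0,t)=0,\quad x_\zeta(1,t)=-\rho\nu(t)\psi(x(t)) & \text{for }t>0 .
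\end{cases}
\]
Here $A$ is the Neumann Laplacian and $Bx=bx+\psi(x)\delta_{\{1\}}$, where $\delta_{\{1\}}$ is the Dirac mass at $1$. The operator $B$ maps $X$ boundedly into the dual of the form domain $H^1(0,1)$ of the self-adjoint operator $A$, so it is $2$-admissible. Along a quasimode, $\omega_n\to0$ and $x_n$ is a unimodular constant up to $o(1)$. Hence
\[
\kappa=\int_0^1(b+\phi)\,d\zeta .
\]
If this integral is positive, Theorem \ref{T1} gives almost sure decay at the rate $\sigma\rho$ for each $\sigma<m\kappa$ and all small $\rho$.
\end{example}

\begin{example}[Transport on a ring]
Consider
\[
\begin{cases}
x_t=-x_\zeta-\rho\nu(t)b(\zeta)x & \text{in }(0,1)\times(0,\infty),\\
x(0,t)=x(1,t)-\rho\nu(t)\psi(x(t)) & \text{for }t>0 .
\end{cases}
\]
Now $A=-d/d\zeta$ with periodic boundary conditions, so the free equation conserves the norm, and $Bx=bx+\psi(x)\delta_{\{0\}}$. For scalar $v$ we have $\int_0^1S_{-1}(1-s)\delta_{\{0\}}v(s)\,ds=v(1-\cdot)$, so $B$ is $2$-admissible. The eigenvalues of $A$ are simple and uniformly separated. Up to $o(1)$ and unimodular factors, every quasimode therefore consists of eigenfunctions $e^{2\pi\ii j\zeta}$ with their frequencies, and
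\[
\kappa=\int_0^1b\,d\zeta+\inf_{j\in\mathbb Z}\int_0^1\phi(\zeta)\cos(2\pi j\zeta)\,d\zeta .
\]
Suppose that $\kappa>0$, and let $0<\sigma<m\kappa$ and $s>0$. The operator $J=(I-A^2)^{-s/2}$ satisfies $|J|_{q_0}<\infty$ for $q_0>1/s$. Hence, for $\rho$ small enough depending on $s$ and $\sigma$, there is a single finite random variable $K$ such that almost surely
\[
\|x(t)\|\le Ke^{-\sigma\rho t}\|x_0\|_{H^s}\qquad\text{for all }t\ge0\text{ and all }x_0\in H^s(\mathbb R/\mathbb Z).
\]
\end{example}

\section{Conclusion}

Small-gain exponential stability under a Desch--Schappacher perturbation does not require a constant gain. Among ergodic stationary gains with finite moments and H\"older continuity in mean, those which almost surely stabilize each solution of every admissible pair with $\kappa>0$ are exactly those whose zero-entropy part is a positive constant. The criterion concerns the whole class of pairs, and a particular pair may well be stabilized by other gains. The threshold $\rho_1$ depends on the gain and is not explicit. Condition \eqref{reg} was used only for sufficiency, and we have not determined how far it can be weakened.

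\end{document}
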